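\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Condition}{Condition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{The necessary and sufficient condition for nonaffine uncertain control gain in active disturbance rejection control with well-damped observers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In linear active disturbance rejection control (ADRC) of an integrator chain, the tolerable values of a constant uncertain control gain are known to be described by a Hurwitz test. This paper proves that the same test is necessary and sufficient for the class of all plants whose gain stays in a given compact interval but depends on the state, the time and the control input itself. The input nonlinearity must be continuous, uniformly in time, but need not be smooth or monotone. The disturbance need only be measurable and bounded while the state is bounded. The result holds in every order $n$ under a magnitude condition on the observer polynomial, which is met when all its roots have damping ratio at least $1/\sqrt2$. No such condition is needed for $n\le2$ or for plants affine in the input. For bandwidth tuning and $n\ge2$, the exact range of the ratio of true to nominal gain is $(0,1+\sec^{n+1}\frac{\pi}{n+1})$. A third-order counterexample shows that the restriction on the observer cannot be omitted. Estimation and steady state results are obtained for smooth plants with restricted slope.
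\end{abstract}

\section{Introduction}

A feedback controller has to work with an imperfect model of its plant. Active disturbance rejection control (ADRC) \cite{Han,Gao} gathers the imperfections into one total disturbance, estimates it by an extended state observer (ESO), and cancels the estimate. Extended high-gain observers \cite{FK} and disturbance observers \cite{SJ,BS} follow the same principle. The aim is to recover the whole transient of an ideal linear system.

An error in the control gain is especially delicate for these designs, because it closes a second loop which is as fast as the observer. For nonlinear plants affine in the input, sufficient conditions on the gain come from the small gain theorem \cite{FK} or the circle criterion \cite{BS,HB,XH}. Nonaffine plants have been treated by adding dynamic inversion to the controller \cite{RWD}.

Sharp conditions are known for a constant gain. Shim and Jo \cite{SJ} gave an almost necessary and sufficient stability condition for linear plants. Chen, Huang and Zhao \cite[Theorem~1]{CHZ} characterized transient recovery by ADRC through the Hurwitz property of one matrix, for a constant gain and a smooth nonlinear drift. Their theorem is the starting point of this paper. Recently, Zhao, Zhu and Guo \cite{ZZG} showed that one linear test decides global PID regulation of a class of nonaffine plants. Those plants have order two and are increasing in the input.

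The gain of a real actuator varies with the operating point and with the size and sign of the command. The command moves on the time scale of the observer, so such a gain cannot be frozen in the analysis. This leads to the following question.

\emph{Does ADRC still tolerate the full Hurwitz range when the gain is an unknown function of the state, the time and the control input?}

This is an Aizerman-type problem for a loop of order $n+1$, where $n$ is the order of the plant. Such problems have a negative answer in general \cite{Fitts}. Positive answers are known for third-order loops without zeros \cite{BW} and for certain cascades of elementary links \cite{Trukhan}. For equal first-order lags under negative feedback, see also the secant criterion \cite{AS}; in ADRC this corresponds to gains above the nominal one. Here we need all orders, and gains on both sides of the nominal one. The contributions are as follows.

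(i). The Hurwitz test is proved necessary and sufficient for nonaffine, possibly nonmonotone plants with measurable disturbances (Assumption~\ref{A1}). This holds if $n\le2$ or if the ESO satisfies a magnitude condition (Condition~\ref{C1}), which covers real poles, damping ratios of at least $1/\sqrt2$, and Butterworth tuning. For affine plants it holds with every stable ESO. The controller is that of \cite{CHZ}. The key step is to show that Popov's inequality \cite{Popov} holds on the entire Hurwitz range.

(ii). For $n=3$ and a lightly damped ESO, an actuator with slightly different gains in its two directions is shown to destabilize the loop, although both gains are well inside the Hurwitz range. Thus some restriction on the ESO is needed, and three is the lowest order in which this happens.

(iii). For the plants in (i) that are smooth and whose slope in the input stays in the gain interval, the disturbance estimation error is bounded. Asymptotic tracking is proved when the external signals settle.

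Section II describes the plant and the controller. Section III states the results, Section IV gives examples, and Section V concludes. All proofs are in the Appendix.

\section{Problem Formulation}

We study the uncertain system
\begin{equation}\label{plant}
\dot X=AX+B\big(h(X,u,t)+g(t)\big),\qquad y=x_1,\qquad t\ge t_0,
\end{equation}
with state $X=[x_1~\cdots~x_n]^T$, scalar input $u$ and measured output $y$. The matrix $A$ has ones on the superdiagonal and zeros elsewhere, and $B=[0~\cdots~0~1]^T$. The controller uses a nominal gain $\bar b\ne0$, so the total disturbance is $f=h+g-\bar bu$. Fix real numbers $\beta_1\le\beta_2$.

\begin{Assumption}\label{A1}
(a) For every $a>0$, the function $h$ is uniformly continuous on $D_a=\{(X,u,t):\|X\|\le a,\ |u|\le a,\ t\in\mathbb R\}$. Moreover,
\begin{equation}\label{sector}
\beta_1\le\frac{h(X,u,t)}{\bar bu}\le\beta_2\qquad(u\ne0).
\end{equation}
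(b) The signal $g$ is measurable, and $|g(t)|\le\psi\big(\max_{t_0\le s\le t}\|X(s)\|\big)$ for a nondecreasing function $\psi$.
\end{Assumption}

We call $h$ \emph{affine} if $h=b(X,t)u$. A \emph{solution} is any locally absolutely continuous trajectory that satisfies the closed-loop equations almost everywhere, with some $g$ as in (b). Bounds are asserted for every solution on its whole interval of existence, so uniqueness is not needed.

\begin{Remark}
In \cite{CHZ}, $h=(\bar b+b_\delta)u$ with $b_\delta$ constant, and $g$ is a $C^1$ function of $(X,t)$ with bounds on its derivatives. Here the slope of $h$ in $u$ may be negative, unbounded or undefined. The signal $g$ may contain dry friction, state delays, and the bounded error of a dead zone, a backlash or a uniform quantizer.
\end{Remark}

The state should track $R=[r~\dot r~\cdots~r^{(n-1)}]^T$, where $r\in C^{n+1}$ and $|r^{(i)}|\le\eta_r$ for $0\le i\le n+1$. The ESO is
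\begin{equation}\label{eso}
\dot{\hat X}=A\hat X+B(\hat f+\bar bu)+[l_1~\cdots~l_n]^T(y-\hat x_1),\qquad
\dot{\hat f}=l_{n+1}(y-\hat x_1),\qquad l_i=\phi_i\omega_o^i .
\end{equation}
For real $\beta$, define
\[
\Phi_\beta=\begin{bmatrix}A&\beta B\\0&0\end{bmatrix}-[\phi_1~\cdots~\phi_{n+1}]^T[1~0~\cdots~0],\qquad
P_\beta(s)=s^{n+1}+\phi_1s^n+\cdots+\phi_ns+\beta\phi_{n+1}.
\]
Then $P_\beta$ is the characteristic polynomial of $\Phi_\beta$. When it is Hurwitz, $S_\beta$ denotes the solution of $\Phi_\beta^TS_\beta+S_\beta\Phi_\beta=-I$. Throughout, the observer polynomial $P=P_1$ is Hurwitz, and $K=[k_1~\cdots~k_n]^T$ makes $A_K=A-BK^T$ Hurwitz.

The initial values satisfy
\begin{equation}\label{init}
\hat x_1(t_0)=y(t_0),\qquad \max_i|x_i(t_0)-\hat x_i(t_0)|\le\rho_0,\qquad \|X(t_0)\|+|\hat f(t_0)|\le\rho_1
\end{equation}
for some $\rho_0,\rho_1>0$. As in \cite{XH,CHZ}, the input is zero on $[t_0,t_u)$, while the ESO peaks, and
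\begin{equation}\label{law}
\bar bu=-\hat f-K^T(\hat X-R)+r^{(n)}\quad(t\ge t_u),\qquad
t_u=t_0+2(n-1)\|S_1\|\frac{\max\{\ln(\omega_o\rho_0),0\}}{\omega_o}.
\end{equation}
The first equality in (\ref{init}) can be arranged because $y$ is measured. It may be dropped, with the same proofs, if $n-1$ is replaced by $n$ in $t_u$.

For nonaffine plants of order $n\ge3$ we use the following property of the ESO.

\begin{Condition}\label{C1}
For some $\beta_0>0$, $P_{\beta_0}$ is Hurwitz and the polynomial $m$ defined by
\[
|P_{\beta_0}(j\nu)|^2=P_{\beta_0}(0)^2\big(1+\nu^2m(\nu^2)\big)
\]
is nonnegative, nondecreasing and convex on $[0,\infty)$.
\end{Condition}

\begin{Remark}\label{Rdamp}
Condition~\ref{C1} holds with $\beta_0=1$ if $|P(j\nu)|^2$ has nonnegative coefficients in $\nu^2$. A factor $s+a$ of $P$ contributes the factor $\nu^2+a^2$, and $s^2+2\zeta as+a^2$ contributes $\nu^4+(4\zeta^2-2)a^2\nu^2+a^4$. Hence any number of real poles and of pairs with $\zeta\ge1/\sqrt2$ is allowed. So are Butterworth polynomials, for which $|P(j\nu)|^2=1+\nu^{2n+2}$. Note that the condition does not depend on $\phi_{n+1}$.
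\end{Remark}

\section{Theoretical results}

\subsection{Well-performed condition and transient performance}

The ideal trajectory is given by
\[
\dot X^*=AX^*+Bv^*,\qquad v^*=r^{(n)}-K^T(X^*-R),\qquad X^*(t_0)=X(t_0),
\]
so $X^*-R$ decays exponentially. We use the performance notion of \cite{CHZ}.

\begin{Definition}
The ADRC (\ref{eso})--(\ref{law}) is \emph{well-performed} for $h$ if, for every $\varepsilon>0$ and all bounds $(\psi,\eta_r,\rho_0,\rho_1)$, some $\omega_o>0$ gives $\sup_t\|X(t)-X^*(t)\|\le\varepsilon$ for every solution obeying these bounds.
\end{Definition}

\begin{Theorem}\label{T1}
If $n\le2$ or Condition~\ref{C1} holds, let $\mathcal H$ be the class of all $h$ satisfying Assumption~\ref{A1}(a). Otherwise, let $\mathcal H$ consist of the affine ones. The following statements are equivalent.

(S1). $P_\beta$ is Hurwitz for every $\beta\in[\beta_1,\beta_2]$.

(S2). The ADRC is well-performed for every $h\in\mathcal H$.

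(S3). For every $h\in\mathcal H$ and all $(\psi,\eta_r,\rho_0,\rho_1)$, there are $\omega_o^*,\eta_1,\lambda_1>0$ such that, for all $\omega_o\ge\omega_o^*$, every solution satisfies
\begin{align}
&\|X(t)-X^*(t)\|\le\eta_1\frac{1+e^{-\lambda_1(t-t_0)}\ln\omega_o}{\omega_o},&&t\ge t_0,\label{track}\\
&\|X(t)-\hat X(t)\|\le\frac{\eta_1}{\omega_o},\qquad|u(t)|\le\eta_1,&&t\ge t_u.\label{est}
\end{align}

Moreover, suppose that $P_\beta$ is not Hurwitz, and fix $\rho_0$. Take $h=\beta\bar bu$, $r=0$ and zero initial values. Then there is one $C^1$ disturbance $g(t)$, bounded together with its derivative, for which $\inf_{\omega_o>0}\sup_t\|X-X^*\|>0$.
\end{Theorem}

The bounds in (S3) exclude finite escape. They also show that the tracking error is $O(1/\omega_o)$ once the effect of the waiting time has decayed, however fast $g$ varies.

\begin{Remark}
For $\beta=1+b_\delta/\bar b$, $P_\beta$ is the characteristic polynomial of the matrix $A_2$ of \cite{CHZ}. Thus \cite[Theorem~1]{CHZ} corresponds to $\beta_1=\beta_2$ and smooth $g$. The necessity argument there passes from $A_2$ to the closed loop by continuity, which does not decide the case of eigenvalues on the imaginary axis. We show that nonzero imaginary eigenvalues give unstable closed-loop poles for every $K$ and all large $\omega_o$.
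\end{Remark}

For affine $h$, sufficiency uses the standard Lyapunov function for slowly varying systems \cite{Khalil}. For nonaffine $h$, it rests on the following lemma.

\begin{Lemma}\label{L1}
Let $p$ be a real Hurwitz polynomial of degree $N\ge3$ with $p(0)=1$. Put $q=\nu^2$ and write
\[
p(j\nu)=p_e(q)+j\nu p_o(q),\qquad M(q)=|p(j\nu)|^2=1+q\,m(q).
\]
Suppose that $m,m',m''\ge0$ on $[0,\infty)$. Let $q_1$ be the least positive zero of $p_o$, and let $\kappa=\sqrt{M(q_1)}$.

(a) For real $\delta$, $p+\delta$ is Hurwitz if and only if $-1<\delta<\kappa$.

(b) There is $c\ge0$ such that
\begin{equation}\label{popov}
\Pi(q):=(p_e-1)(p_e+\kappa)+qp_o^2+c\,qp_o\ge0\qquad\text{for all }q\ge0.
\end{equation}
\end{Lemma}

Inequality (\ref{popov}) is Popov's inequality for the transfer function $1/p$ and the sector $[-1,\kappa]$. By (a), no part of the linear stability range is lost.

For the bandwidth tuning $P=(s+1)^{n+1}$ of \cite{Gao}, the argument of $P(j\nu)$ first equals $\pi$ at $\nu=\tan\frac{\pi}{n+1}$. Hence $\kappa=\sec^{n+1}\frac{\pi}{n+1}$ for $n\ge2$. For $n=1$, $P_\beta$ is Hurwitz for all $\beta>0$. Theorem~\ref{T1} therefore gives a closed formula.

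\begin{Corollary}\label{Cor}
Let $P=(s+1)^{n+1}$. The ADRC is well-performed for every $h$ satisfying Assumption~\ref{A1}(a) if and only if
\[
0<\beta_1\le\beta_2<1+\sec^{n+1}\frac{\pi}{n+1},
\]
where the upper bound is $\infty$ for $n=1$.
\end{Corollary}

Table~\ref{tab} compares this range with the sufficient range $(0,2+2/n)$ of \cite{XH}, as quoted in \cite[Lemma~1]{CHZ}. For $n=4$, the upper bound $4$ on $b_\delta/\bar b$ in \cite[Table~I]{CHZ} should read $\sec^5(\pi/5)\approx2.885$.

\begin{table}[h]
\centering
\caption{Upper end of the range of $\beta$ under bandwidth tuning. The lower end is $0$.}\label{tab}
\begin{tabular}{lccccc}
\hline
$n$&1&2&3&4&5\\\hline
Corollary~\ref{Cor} (exact, nonaffine plants)&$\infty$&$9$&$5$&$\approx3.885$&$91/27$\\
Circle criterion \cite{XH} (sufficient)&$4$&$3$&$8/3$&$5/2$&$12/5$\\\hline
\end{tabular}
\end{table}

The next theorem shows that the Hurwitz test can be misleading if the ESO is unrestricted.

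\begin{Theorem}\label{T2}
Let $n=3$, $\bar b=1$, $\delta>0$, and
\[
P(s)=s^4+\delta^2s^3+5s^2+\tfrac52\delta^2s+4,\qquad h=u-\delta|u|.
\]
Then $P_\beta$ is Hurwitz exactly for $0<\beta<25/16$, and (\ref{sector}) holds with $[\beta_1,\beta_2]=[1-\delta,1+\delta]$. Nevertheless, if $\delta$ is small enough, the ADRC is not well-performed for $h$, whatever $K$ is. For each sufficiently large $\omega_o$, a disturbance pulse with $|g|\le1$ makes $X$ unbounded, starting from rest with $r=0$.
\end{Theorem}

It is known that a continuous matching of two stable linear systems can be unstable \cite{CFPT}. Theorem~\ref{T2} realizes this inside the ADRC loop. The mechanism is a $1{:}2$ resonance of the kind found in Cherry's example \cite{Cherry}.

\subsection{Steady state property}

Under Assumption~\ref{A1}, $f$ may jump at any time, so $\hat f$ cannot follow it pointwise. Pointwise estimation requires more regularity.

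\begin{Assumption}\label{A2}
There is a $C^1$ function $F$ with $h=F(X,u,t)-F(X,0,t)$ and $g=F(X,0,t)$. It satisfies $\beta_1\le\bar b^{-1}\partial_uF\le\beta_2$, and $F$, $\partial_XF$, $\partial_tF$ are bounded on every $D_a$.
\end{Assumption}

This implies Assumption~\ref{A1}.

\begin{Theorem}\label{T3}
Let (S1) and Assumption~\ref{A2} hold, with $h\in\mathcal H$. For all $(\eta_r,\rho_0,\rho_1)$ there are $\omega_o^{**},\eta_2,\lambda_2>0$ such that the following holds for $\omega_o\ge\omega_o^{**}$.

(a) For $t\ge t_u$, $|f-\hat f|\le\eta_2\big(e^{-\lambda_2\omega_o(t-t_u)}+1/\omega_o\big)$.

(b) Suppose also that $F=F_1(X,u)+d_1(t)$, that $d_1(t)$ has a limit $d_\infty$, and that $r^{(i)}(t)\to0$ for $1\le i\le n+1$. Then $X-R$, $X-\hat X$ and $f-\hat f$ tend to zero as $t\to\infty$.
\end{Theorem}

Part (b) extends \cite[Theorem~2]{CHZ} to nonaffine plants, on the same range of gains.

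\section{Examples}

The following examples are analytic, and $\bar b=1$ in each.

\begin{Example}
Let $n=2$, $P=(s+1)^3$, and
\[
h=\big(4.5+4.4\sin(x_1+u^2+t)\big)u,\qquad g=x_2^2-\operatorname{sgn}x_2+d(t),
\]
with $d$ bounded and measurable. The slope $\partial_uh$ is unbounded above and below. The gain fills $[0.1,8.9]$, far beyond the range $(0,3)$ of the circle criterion. Since $[0.1,8.9]\subset(0,9)$, the bounds (\ref{track})--(\ref{est}) hold for all large $\omega_o$.
\end{Example}

\begin{Example}
For $n=3$ and $p=(s+1)^4$, we have $p_e=1-6q+q^2$, $p_o=4(1-q)$ and $\kappa=4$. The proof of Lemma~\ref{L1} gives $c=5$, and indeed $\Pi=q(q-1)^2(q+6)$. For the Butterworth polynomial of degree four, $q_1=1$ and $\kappa=\sqrt2$. The exact ranges of these two observers are $(0,5)$ and $(0,1+\sqrt2)$.
\end{Example}

\begin{Example}
Lowering $\phi_{n+1}$ was proposed in \cite{CHZ} to admit larger constant gains. Let $n\ge2$, $\phi_i=\binom{n+1}{i}$ for $i\le n$, and $0<\phi_{n+1}\le1$. Condition~\ref{C1} holds with $\beta_0=1/\phi_{n+1}$. Hence the exact range for nonaffine plants is $\big(0,(1+\sec^{n+1}\frac{\pi}{n+1})/\phi_{n+1}\big)$.
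\end{Example}

\section{Conclusion}

If $n\le2$ or the ESO satisfies Condition~\ref{C1}, linear ADRC tolerates every input nonlinearity of Assumption~\ref{A1} exactly when it tolerates every constant gain in the same interval. For affine plants this is true with every stable ESO. For nonaffine plants it can fail in order three. We do not claim that Condition~\ref{C1} describes all observers for which the equivalence holds. Gains that switch in time as fast as the observer are also outside the scope of the results.

\section{Appendix}

Replacing $\bar bu$ by $u$, we assume $\bar b=1$. We write $\omega=\omega_o$, $B_e=[B^T~0]^T$ and $B_2=[0~\cdots~0~1]^T\in\mathbb R^{n+1}$. For $\dot\xi=\Phi_\beta\xi+B_e\zeta$, elimination gives the transfer relations
\begin{equation}\label{tf}
\xi_{n+1}=-\frac{\phi_{n+1}}{P_\beta(s)}\zeta,\qquad s\xi_{n+1}=-\phi_{n+1}\xi_1 .
\end{equation}
The first has degree $n+1$, so $(\Phi_\beta,B_e)$ is controllable.

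\medskip
{\bf Proof of Lemma~\ref{L1}.}
The polynomial $m$ is nonconstant, so $M$ increases strictly from $M(0)=1$. Since $p$ is Hurwitz, the argument $\theta$ of $p(j\nu)$ increases strictly from $0$ to $N\pi/2$. Let $\ell=\lfloor(N-1)/2\rfloor=\deg p_o$. The zeros of $p_o$ are therefore the points $q_1<\cdots<q_\ell$ at which $\theta=\pi,\dots,\ell\pi$, and
\begin{equation}\label{alt}
p_e(q_k)=(-1)^k\sqrt{M(q_k)},\qquad \sqrt{M(q_k)}\ge\kappa>1.
\end{equation}

(a) The polynomial $p+\delta$ has a root on the imaginary axis only if $\delta=-1$ or $\delta=-p_e(q_k)$ for some $k$. By (\ref{alt}), none of these values lies in $(-1,\kappa)$. So $p+\delta$ is Hurwitz on this interval, by continuity from $\delta=0$. For $\delta\le-1$ it has a nonnegative real root. If it were Hurwitz for some $\delta\ge\kappa$, its argument at $q_1$ would be $\pi$, because its odd part is that of $p$. But its value there is $\delta-\kappa\ge0$.

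(b) The substitution $s\mapsto\sqrt{q_1}\,s$ preserves the hypotheses and only rescales $c$. So assume $q_1=1$, and put $z=q-1$.

\emph{Step 1: factorization.} By (\ref{alt}), $1-p_e$ has a zero $\tilde q_k\in(q_k,q_{k+1})$ for each $k<\ell$. If $N$ is even, the leading coefficient of $p_e$ has sign $(-1)^{\ell+1}$, which gives one more zero $\tilde q_\ell>q_\ell$. Together with $q=0$, these are all its zeros, since $\deg p_e=\lfloor N/2\rfloor$.

Put $a_k=1/(\tilde q_k-1)$, with $a_\ell=0$ if $N$ is odd. Put $b_k=1/(q_k-1)$ for $k\ge2$. Then $a_1\ge0$ and $0\le a_k\le b_k$ for $2\le k\le\ell$. Define
\[
\mathcal A_i=\prod_{k=i+1}^{\ell}(1-a_kz)\quad(0\le i\le\ell),\qquad \mathcal B=\prod_{k=2}^{\ell}(1-b_kz).
\]
As $p_e(1)=-\kappa$ and $p_o(0)>0$, we have
\[
1-p_e=(1+\kappa)\,q\,\mathcal A_0,\qquad p_o=-\alpha z\mathcal B\quad\text{for some }\alpha>0.
\]

\emph{Step 2: the range $0\le q\le q_2$}, where $q_2=\infty$ if $\ell=1$. Choose
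\[
c=\frac1\alpha\Big(m'(1)+m(1)\sum_{i=1}^\ell a_i\Big)\ge0.
\]
We have $\Pi=(M-1)-(\kappa-1)(1-p_e)+c\,qp_o$ and $m(1)=\kappa^2-1$. Hence $\Pi/q=m(q)-m(1)\mathcal A_0-c\alpha z\mathcal B$. The telescoping identity $1-\mathcal A_0=\sum_{i=1}^\ell a_iz\mathcal A_i$ turns this into
\begin{equation}\label{three}
\frac{\Pi}{q}=\big[m(q)-m(1)-m'(1)z\big]+m'(1)\,z(1-\mathcal B)+m(1)\sum_{i=1}^\ell a_i\,z(\mathcal A_i-\mathcal B).
\end{equation}
The bracket is nonnegative by convexity. If $0\le z\le q_2-1$, then $0\le1-b_kz\le1-a_kz\le1$ for $k\ge2$, so $\mathcal B\le\mathcal A_i\le1$ for $i\ge1$. If $z\le0$, then $1\le1-a_kz\le1-b_kz$ for $k\ge2$, so $1\le\mathcal A_i\le\mathcal B$ for $i\ge1$. In both cases every term of (\ref{three}) is nonnegative.

\emph{Step 3: the range $q\ge q_2$}, for $\ell\ge2$. For $q\ge1$ put
\[
U=\sqrt M-\frac{\kappa}{\sqrt M}>0,\qquad W=\sqrt{(\kappa-1)^2+c^2q},\qquad \chi=\arctan\frac{c\sqrt q}{\kappa-1}\in[0,\pi/2).
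\]
Since $p_e=\sqrt M\cos\theta$ and $\sqrt q\,p_o=\sqrt M\sin\theta$,
\[
\Pi/\sqrt M=U+W\cos(\theta-\chi).
\]
The function $\theta-\chi$ is at most $\pi$ at $q=1$ and exceeds $\pi$ at $q_2$. So it equals $\pi$ at some $q_*\in[1,q_2)$, and Step 2 gives $U\ge W$ there. Now $U^2-(\kappa-1)^2=(M-1)(1-\kappa^2/M)$. Thus $U\ge W$ is equivalent to
\[
m(q)\big(1-\kappa^2/M(q)\big)\ge c^2 .
\]
Both factors on the left are nonnegative and nondecreasing for $q\ge1$. Hence $U\ge W$, and so $\Pi\ge0$, for all $q\ge q_*$. \hfill$\square$

\medskip
The next lemma supplies a Lyapunov function for the fast loop. In the nonaffine case it has the classical Lur'e--Postnikov form.

\begin{Lemma}\label{L2}
Assume (S1). Consider continuous functions $k$ with $\beta_1z^2\le zk(z)\le\beta_2z^2$. Unless $n\le2$ or Condition~\ref{C1} holds, consider only linear $k$. There are constants $c_1,\dots,c_4>0$, independent of $k$, and $C^1$ functions $V_k$ on $\mathbb R^{n+1}$ such that
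\begin{equation}\label{V}
c_1\|\xi\|^2\le V_k\le c_2\|\xi\|^2,\qquad\|\nabla V_k\|\le c_3\|\xi\|,\qquad
\nabla V_k\cdot\big(\Phi_0\xi+B_ek(\xi_{n+1})\big)\le-\|\xi\|^2 .
\end{equation}
If $k$ depends on a parameter $\vartheta$, with $k$ and $\partial_\vartheta k$ jointly continuous, then $V_k$ is $C^1$ in $(\xi,\vartheta)$ and
\begin{equation}\label{Vpar}
\|\partial_\vartheta V_k\|\le c_4\|\xi\|\max_{|z|\le\|\xi\|}\|\partial_\vartheta k(z,\vartheta)\|.
\end{equation}
\end{Lemma}

{\bf Proof.}
By (S1), $\beta_1>0$. If only linear functions $k(z)=\beta z$ are considered, take $V_k=\xi^TS_\beta\xi$. All claims follow because $S_\beta$ is smooth and positive definite near the compact interval $[\beta_1,\beta_2]$.

Now let $n\le2$ or Condition~\ref{C1} hold. Write $P_0(j\nu)/\phi_{n+1}=Q_e(q)+j\nu Q_o(q)$. We claim that there are $\beta^*>\beta_2$ and $c_0\ge0$ such that $P_\beta$ is Hurwitz for $0<\beta<\beta^*$ and
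\[
\Pi_0:=Q_e(Q_e+\beta^*)+qQ_o^2+c_0qQ_o\ge0\qquad(q\ge0).
\]
\begin{itemize}
\item For $n=1$, take any $\beta^*>\beta_2$ and $c_0=\beta^*/\phi_1$. Then $\Pi_0=Q_e^2+qQ_o^2$.
\item For $n=2$, the case of \cite{BW}, take the Routh bound $\beta^*=\phi_1\phi_2/\phi_3$ and $c_0=\phi_1^2/\phi_3$. Then $\Pi_0=qQ_o^2$.
\item For $n\ge3$, apply Lemma~\ref{L1} to $p=P_{\beta_0}/(\beta_0\phi_{n+1})$. Here $P_\beta$ is proportional to $p-1+\beta/\beta_0$, $Q_e=\beta_0(p_e-1)$ and $Q_o=\beta_0p_o$. Take $\beta^*=\beta_0(1+\kappa)$ and $c_0=\beta_0c$. Then $\Pi_0=\beta_0^2\Pi$.
\end{itemize}

Choose $\gamma>0$ with $[\beta_1,\beta_2]\subset[\gamma,\beta^*-\gamma]$. Put $\Delta=\beta^*-2\gamma$ and
\[
\Theta(\xi,\zeta)=\re\big[\bar\zeta\,(\Delta\xi_{n+1}-\zeta-c_0\phi_{n+1}\xi_1)\big].
\]
For $\xi=(j\nu I-\Phi_\gamma)^{-1}B_e\zeta$, the relations (\ref{tf}) give
\[
\Theta=-|\zeta|^2\Big(1+\re\frac{\Delta+jc_0\nu}{Q_e+\gamma+j\nu Q_o}\Big)
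=-|\zeta|^2\,\frac{\Pi_0+\gamma(\beta^*-\gamma)}{(Q_e+\gamma)^2+qQ_o^2}.
\]
For $\zeta\ne0$ this is negative at every real $\nu$, and it tends to $-|\zeta|^2$ as $|\nu|\to\infty$.

We use the strict Kalman--Yakubovich--Popov lemma \cite[Theorem~1]{Rantzer}. For a state matrix $\Phi_\gamma$ without eigenvalues on the imaginary axis, it states that this negativity on $\mathbb R\cup\{\infty\}$ is equivalent to the existence of $S=S^T$ and $\epsilon_0>0$ with
\[
2\xi^TS(\Phi_\gamma\xi+B_e\zeta)+\Theta(\xi,\zeta)\le-\epsilon_0(\|\xi\|^2+\zeta^2)\quad\text{for all real }\xi,\zeta .
\]
Setting $\zeta=0$ shows that $S>0$, because $\Phi_\gamma$ is Hurwitz. Define
\[
V_k=\frac1{\epsilon_0}\Big(\xi^TS\xi+c_0\int_0^{\xi_{n+1}}(k(z)-\gamma z)\,dz\Big).
\]
The integral lies between $0$ and $\Delta\xi_{n+1}^2/2$. Let $\zeta=k(\xi_{n+1})-\gamma\xi_{n+1}$. Then $\Phi_0\xi+B_ek=\Phi_\gamma\xi+B_e\zeta$, whose last component is $-\phi_{n+1}\xi_1$. Also $\zeta(\Delta\xi_{n+1}-\zeta)\ge0$. This gives the last inequality in (\ref{V}). The other claims follow directly from the formula for $V_k$. \hfill$\square$

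\medskip
{\bf Proof of Theorem~\ref{T1}.}
Clearly (S3) implies (S2). We scale the observer errors as in \cite{FK,CHZ}, but take the input as the last coordinate, so that $f$ is never differentiated:
\[
\xi_i=\omega^{n+1-i}(x_i-\hat x_i)\quad(1\le i\le n),\qquad\xi_{n+1}=u,\qquad Z=\hat X-X^*.
\]
Let $L_\omega=[\phi_1\omega^{1-n}~\cdots~\phi_{n-1}\omega^{-1}~\phi_n]^T$. For $\omega\ge1$, $L_\omega$ is bounded and $\|X-\hat X\|\le\|\xi\|/\omega$. For $t\ge t_u$, equations (\ref{plant}), (\ref{eso}) and (\ref{law}) become
\begin{align}
&u+\hat f=v^*-K^TZ,\qquad\dot{\hat f}=\omega\phi_{n+1}\xi_1,\qquad\dot Z=A_KZ+L_\omega\xi_1,\label{slow}\\
&\dot\xi=\omega\big[\Phi_0\xi+B_e\big(h(X,\xi_{n+1},t)+g-v^*+K^TZ\big)\big]+B_2(\dot v^*-K^T\dot Z).\label{fast}
\end{align}

\textbf{Sufficiency (S1 $\Rightarrow$ S3):}
Let $\omega\ge\max\{3,1/\rho_0\}$. The letter $C$ denotes constants independent of $\omega$, of $t$ and of the solution. Let $\eta_*$ be such a constant bounding $\|X^*\|$, $|v^*|$ and $|\dot v^*|$. Choose $\lambda_1>0$ with $\|e^{A_Kt}\|\le Ce^{-\lambda_1t}$.

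\emph{Step 1: the waiting interval.} On $[t_0,t_u)$ we have $u=0$, so $h=0$. While $\|X-X^*\|\le1$, we have $|g|\le\psi(\eta_*+1)$ and $\|\dot X-\dot X^*\|\le C$. Since $t_u-t_0\le C\ln\omega/\omega$, it follows for large $\omega$ that
\[
\|X-X^*\|\le C\ln\omega/\omega<1\quad\text{on }[t_0,t_u].
\]
On this interval $\xi^0=[\xi_1~\cdots~\xi_n~{-\hat f}]^T$ satisfies $\dot\xi^0=\omega(\Phi_1\xi^0+B_eg)$. By (\ref{init}), $\|\xi^0(t_0)\|\le C\omega^{n-1}$. The Lyapunov equation gives $\|e^{\Phi_1\tau}\|\le Ce^{-\tau/(2\|S_1\|)}$. By the choice of $t_u$,
\[
\|\xi^0(t_u)\|\le C\omega^{n-1}(\omega\rho_0)^{1-n}+C\le C.
\]
Hence $\|Z(t_u)\|\le C\ln\omega/\omega$. By (\ref{slow}), $\|\xi(t_u)\|\le C_0$ for a constant $C_0$.

\emph{Step 2: the fast variables.} Fix
\[
W_0=1+\psi(\eta_*+2)+\eta_*+\|K\|,\qquad a_0=\max\{C_0,2c_3W_0\},\qquad a=1+a_0\sqrt{c_2/c_1}.
\]
Let $\tilde h$ be the convolution of $h$, in the variables $(X,t)$ only, with a smooth compactly supported probability density. By uniform continuity, a small enough support gives $|h-\tilde h|\le1$ for $\|X\|\le\eta_*+2$, $|u|\le a$ and all $t$. The function $\tilde h$ satisfies (\ref{sector}), and it is affine if $h$ is. Its derivatives in $(X,t)$ are continuous and bounded by $C|u|$. None of these choices depends on $\omega$. Let $V(\xi,X,t)$ be the function of Lemma~\ref{L2} for $k=\tilde h(X,\cdot,t)$.

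Let $\omega\ge a$, and consider any interval $[t_u,T]$ on which
\begin{equation}\label{boot}
\|\xi\|\le a,\qquad\|Z\|\le1.
\end{equation}
Then $\|X\|\le\eta_*+2$ on $[t_0,T]$. On $[t_u,T]$ we thus have $\|\dot X\|+\|\dot Z\|\le C$ and $|h-\tilde h+g-v^*+K^TZ|\le W_0$. By (\ref{V}), (\ref{Vpar}) and (\ref{fast}), almost everywhere
\[
\dot V\le-\omega\|\xi\|^2+\omega c_3W_0\|\xi\|+C.
\]
If $V\ge c_2a_0^2$, then $\|\xi\|\ge a_0$, so $\dot V\le-\omega a_0^2/2+C<0$ for large $\omega$. Since $V\le c_2a_0^2$ at $t_u$, this bound persists. Therefore $\|\xi\|\le a-1$ on $[t_u,T]$.

\emph{Step 3: the slow variables.} By (\ref{slow}) and (\ref{boot}), $|\hat f|\le C$ on $[t_u,T]$. Put $\bar Z=Z-L_\omega\hat f/(\omega\phi_{n+1})$. The terms in $\xi_1$ cancel, leaving
\[
\dot{\bar Z}=A_K\bar Z+\frac{A_KL_\omega}{\omega\phi_{n+1}}\hat f .
\]
Variation of constants gives
\begin{equation}\label{Z}
\|Z(t)\|\le C\,\frac{1+e^{-\lambda_1(t-t_u)}\ln\omega}{\omega}\quad\text{on }[t_u,T],
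\end{equation}
with $C$ independent of $T$. For large $\omega$ this is at most $1/2$. Thus the inequalities (\ref{boot}) are strict at $t_u$ and can never become equalities. They hold, together with (\ref{Z}), as long as the solution exists. With Step 1 and $\|X-\hat X\|\le a/\omega$, this proves (\ref{track}) and (\ref{est}).

\textbf{Necessity (S2 $\Rightarrow$ S1):}
It suffices to prove the last assertion of the theorem. Let $P_\beta$ not be Hurwitz. Take $h=\beta u$, $r=0$ and zero initial values, so $X^*=0$. The time $t_1=t_0+2n\|S_1\|\rho_0$ exceeds $t_u$ for every $\omega>0$. Let $g=0$ before $t_1$, and $g=(t-t_1)^2e^{-(t-t_1)}$ afterwards. Then $|g|\le1$, and the loop rests until $t_1$. If $\beta=0$, then $X$ is nonzero and independent of $\omega$. So assume $\beta\ne0$.

\emph{Step 4: bounded bandwidths.} Consider the closed-loop equations started from rest at $t_1$. The number $\max_{[t_1,t_1+1]}\|X\|$ depends continuously on $\omega\in[0,\infty)$. It is never zero: if $X\equiv0$, the controller stays at rest, so $u\equiv0$ and then $g\equiv0$. Hence it has a positive lower bound on each interval $[0,\bar\omega]$. This argument applies to any globally Lipschitz $h(u)$ with $h(0)=0$.

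\emph{Step 5: large bandwidths.} Take Laplace transforms from $t_1$, and put $\epsilon=1/\omega$, $z=s/\omega$ and $e=y-\hat x_1$. The observer error equations and (\ref{slow}) give
\[
\omega^{n+1}P(z)e=s\big((\beta-1)u+g\big),\qquad -su=\omega^{n+1}\mathcal N(z,\epsilon)e,
\]
where
\[
\mathcal N(z,\epsilon)=\phi_{n+1}+\epsilon K^T(I-\epsilon A_K/z)^{-1}L_\omega=\phi_{n+1}+\epsilon k_n\phi_n+O(\epsilon^2).
\]
This function is analytic near every point $(z_0,0)$ with $z_0\ne0$. Eliminating $e$,
\begin{equation}\label{lap}
u=-\frac{\mathcal N}{P+(\beta-1)\mathcal N}\,g,\qquad s^ny=\beta u+g,\qquad g=\frac2{(s+1)^3}.
\end{equation}
At $\epsilon=0$ the denominator $P+(\beta-1)\mathcal N$ equals $P_\beta$. It has a root $z_0\ne0$ with $\re z_0\ge0$, and $P(z_0)=(1-\beta)\phi_{n+1}$. The roots $\mu_i$ of $P$ lie in the open left half-plane, so
\[
\re\frac{P'(z_0)}{P(z_0)}=\sum_i\re\frac1{z_0-\mu_i}>0 .
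\]
In particular $z_0$ is a simple root of $P_\beta$. By the implicit function theorem, the denominator has the root
\[
z(\epsilon)=z_0+\epsilon\,\frac{k_n\phi_n}{\phi_{n+1}}\,\frac{P(z_0)}{P'(z_0)}+O(\epsilon^2).
\]
The numbers $k_n,\phi_n,\phi_{n+1}$ are positive, being coefficients of monic Hurwitz polynomials. Hence $\re z(\epsilon)>0$ for small $\epsilon>0$, even if $\re z_0=0$. Also $\mathcal N(z(\epsilon),\epsilon)\ne0$. By (\ref{lap}), the transform of $y$ has a pole in the open right half-plane. So $y$ is unbounded for all large $\omega$. Together with Step 4, this completes the proof. \hfill$\square$

\medskip
{\bf Proof of Theorem~\ref{T2}.}
The Routh conditions for $P_\beta$ reduce to $0<4\beta<25/4$. Take $r=0$ and zero initial values. Step 4 above handles bounded $\omega$, so it suffices to construct the unbounded solutions.

\emph{Step 1: the period map.} Let a prime denote the derivative in $\tau=\omega(t-t_1)$, and put $Y=\sqrt\omega\,Z$. Then (\ref{slow})--(\ref{fast}) read
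\begin{equation}\label{pert}
\begin{bmatrix}\xi'\\Y'\end{bmatrix}=\begin{bmatrix}\Phi_1\xi+B_e(g-\delta|u|)\\0\end{bmatrix}+M_\omega\begin{bmatrix}\xi\\Y\end{bmatrix},
\end{equation}
where the matrix $M_\omega$ tends to zero as $\omega\to\infty$. Take $\omega$ so large that $\|M_\omega\|\le\delta^2$. The constants implied below are then absolute. Define coordinates $w\in\mathbb C^2$ on $\mathbb R^4$ by
\[
w_1=\tfrac43\big(\xi_1-\xi_3+j(u-\xi_2)\big),\qquad w_2=\tfrac43(\xi_3-4\xi_1)+\tfrac23j(4\xi_2-u).
\]
Then $u=\im(w_1+w_2/2)$. When $g=0$, up to errors $O(\delta^2)(\|w\|+\|Y\|)$,
\[
w_1'=jw_1+\tfrac43\delta|u|,\qquad w_2'=2jw_2-\tfrac43\delta|u|,\qquad Y'=0.
\]
Put
\[
u_w(\tau)=\im\big(w_1e^{j\tau}+\tfrac12w_2e^{2j\tau}\big),\qquad G(w)=\int_0^{2\pi}\big(e^{-j\tau},-e^{-2j\tau}\big)|u_w(\tau)|\,d\tau .
\]
Start a period of length $2\pi$ at $(w,Y)$ with $\|Y\|\le\|w\|$. Gronwall's inequality gives $u=u_w+O(\delta)\|w\|$ during the period. By variation of constants, the final values satisfy
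\begin{equation}\label{map}
w^+=w+\tfrac43\delta\,G(w)+O(\delta^2)\|w\|,\qquad\|Y^+\|\le(1+O(\delta^2))\|w\|.
\end{equation}

\emph{Step 2: an expanding cone.} Consider the $C^1$ functions
\[
I_1=|w_1|^2-|w_2|^2,\qquad I_2=\int_0^{2\pi}u_w|u_w|\,d\tau .
\]
Their derivatives along the vector field $G=(G_1,G_2)$ vanish:
\[
DI_1\cdot G=2\int_0^{2\pi}u_w'|u_w|\,d\tau=0,\qquad DI_2\cdot G=2\im(G_1\bar G_1)-\im(G_2\bar G_2)=0.
\]
The rotation $w\mapsto(e^{j\alpha}w_1,e^{2j\alpha}w_2)$ shifts $u_w$ in time. It therefore preserves $I_1,I_2$ and commutes with $G$.

At $w=(1,1)$ we have $u_w=\sin\tau\,(1+\cos\tau)$, so $I_1=I_2=0$. Using $\int_0^{2\pi}|\sin\tau|\,d\tau=4$ and $\int_0^{2\pi}|\sin\tau|\cos^2\tau\,d\tau=4/3$, we find
\[
G(1,1)=\tfrac43(1,1),\qquad\frac{d}{d\varphi}I_2(1,e^{j\varphi})\Big|_{\varphi=0}=-\tfrac43 .
\]
Let $\Gamma=\{(e^{j\alpha},e^{2j\alpha})/\sqrt2:\alpha\in\mathbb R\}$, so that $G(w)=\frac43w$ on $\Gamma$. Let $J=(I_1^2+I_2^2)/\|w\|^4$, which is invariant under positive scaling. Every unit vector with $I_1=0$ is a rotation of some $(1,e^{j\varphi})/\sqrt2$. Hence $\Gamma$ has a compact neighborhood $\mathcal U$ in the unit sphere in which $J$ vanishes only on $\Gamma$, and in which $\re\langle w,G(w)\rangle\ge1$.

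Fix $J_0>0$ below the minimum of $J$ on the boundary of $\mathcal U$. Let
\[
\mathcal C=\{w\ne0:\ w/\|w\|\in\mathcal U,\ J(w)\le J_0\}.
\]
The unit vectors of $\mathcal C$ form a compact subset of the interior of $\mathcal U$. On $\mathcal C$,
\[
DJ\cdot G=-4J\,\re\langle w,G\rangle/\|w\|^2\le-4J.
\]
For small $\delta$, uniformly in $w\in\mathcal C$, (\ref{map}) now gives $w^+/\|w^+\|\in\mathcal U$ and
\[
J(w^+)\le(1-\tfrac{16}3\delta)J_0+o(\delta)\le J_0,\qquad\|w^+\|\ge(1+\delta)\|w\|\ge\|Y^+\|.
\]
So the set $\{w\in\mathcal C,\ \|Y\|\le\|w\|\}$ is invariant under the period map, and $\|w\|$ grows geometrically in it.

\emph{Step 3: entering the cone.} By controllability of $(\Phi_1,B_e)$, a continuous input steers the linear system from $0$ to $w=(1,1)$ on $0\le\tau\le1$. Adding $\delta|u|$ along that trajectory gives a disturbance $g$ which does the same for (\ref{pert}) with $M_\omega=0$. By continuous dependence, for all large $\omega$ this $g$ brings the true state into the invariant set. The system is positively homogeneous in the state and $g$, so we may scale $g$ to have $|g|\le1$. Set $g=0$ afterwards.

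Within each later period, the increment of $x_3$ is
\[
\omega^{-1}\int_0^\tau h\,d\sigma=\omega^{-1}\Big(\int_0^\tau u_w\,d\sigma+O(\delta)\|w\|\Big).
\]
The map $w\mapsto\max_{0\le\tau\le2\pi}|\int_0^\tau u_w\,d\sigma|$ is a norm on the real space $\mathbb C^2$. For small $\delta$, the oscillation of $x_3$ over a period therefore tends to infinity. \hfill$\square$

\medskip
{\bf Proof of Theorem~\ref{T3}.}
By the proof of Theorem~\ref{T1}, $X$, $\xi$, $Z$, $\dot X$ and $\dot Z$ are bounded on $[t_u,\infty)$, uniformly for large $\omega$.

(a) Since $\partial_uF\ge\beta_1>0$, the equation $F(X,u^\circ,t)=v^*-K^TZ$ defines a $C^1$ function $u^\circ(t)$ along the solution, with $|u^\circ|+|\dot u^\circ|\le C$. Put
\[
\bar\xi=\xi-B_2u^\circ,\qquad k(z,t)=F(X(t),u^\circ(t)+z,t)-F(X(t),u^\circ(t),t).
\]
The function $k(\cdot,t)$ is admissible in Lemma~\ref{L2}, and $|\partial_tk|\le C$ for bounded $z$. As $\Phi_0B_2=0$, (\ref{fast}) becomes
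\begin{equation}\label{bar}
\dot{\bar\xi}=\omega\big[\Phi_0\bar\xi+B_ek(\bar\xi_{n+1},t)\big]+B_2(\dot v^*-K^T\dot Z-\dot u^\circ).
\end{equation}
For $V=V_{k(\cdot,t)}(\bar\xi)$, Lemma~\ref{L2} gives $\dot V\le-\omega\|\bar\xi\|^2+C\|\bar\xi\|\le-\omega V/(2c_2)+C/\omega$. Hence $\|\bar\xi\|\le C(e^{-\omega(t-t_u)/(4c_2)}+1/\omega)$. By (\ref{slow}), $f-\hat f=k(\bar\xi_{n+1},t)$, which proves (a).

(b) Define $u^\circ$, $k$, $\bar\xi$ and $V$ as above, with $F_1+d_\infty$ in place of $F$. Then (\ref{bar}) gains the term $\omega B_e(d_1-d_\infty)$, and $f-\hat f=k+d_1-d_\infty$. Let $o(1)$ denote terms that vanish as $t\to\infty$ with $\omega$ fixed. We have $\dot X^*=o(1)$, $\dot v^*=o(1)$, $\|X-X^*\|\le\|Z\|+\|\bar\xi\|$ and
\[
\dot X=\dot X^*+A(X-X^*)+B(k-K^TZ+d_1-d_\infty).
\]
Consequently
\[
\Lambda:=\|\dot X\|+\|\dot Z\|+|\dot v^*|\le C(\|Z\|+\|\bar\xi\|)+o(1).
\]
Since $F_1$ does not depend on $t$, $|\dot u^\circ|+|\partial_tk|\le C\Lambda$ for bounded $z$. Let $A_K^TS_K+S_KA_K=-I$ and $\bar V=V+Z^TS_KZ$. By Lemma~\ref{L2} and (\ref{slow}),
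\[
\dot{\bar V}\le-(\omega-C)\|\bar\xi\|^2-\|Z\|^2+C\|\bar\xi\|\|Z\|+o(1).
\]
For large $\omega$ this gives $\dot{\bar V}\le-\mu\bar V+o(1)$ with $\mu>0$, so $\bar V\to0$. Thus $Z\to0$ and $\bar\xi\to0$. Since $X^*-R\to0$, the three limits follow. \hfill$\square$

\end{document}
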